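# A short proof of dequantized singular value transformation from one sampled submatrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chia, Gilyén, Li, Lin, Tang, and Wang showed that, under sample and query access, a classical algorithm can apply a Lipschitz function to the singular values or eigenvalues of a matrix in time independent of its dimension. We give a short, self-contained proof of both forms of their main theorem, including the approximate isometries, the rank bound, and access to the output. The algorithm samples once and diagonalizes once. Its analysis rests on one second-moment computation and one lemma of elementary linear algebra. It needs neither a low-rank approximation theorem nor a spectral-norm perturbation theorem for matrix functions. The exponent 18 in the original running time drops to 12, and to 6 if a constant isometry error is acceptable.

## 1 Introduction

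**Motivation.** Quantum singular value transformation [GSLW19] underlies many quantum algorithms for linear algebra. Building on Tang's recommendation algorithm [Tan19], Chia et al. [CGL+19] found a classical counterpart for matrices of small Frobenius norm, and used it to dequantize a range of machine learning algorithms. Their proof composes several sketches and then passes the accumulated error through a Lipschitz function $f$. This last step is delicate, since even $f(x)=|x|$ is not Lipschitz in spectral norm uniformly in the dimension [Kat73]. We show that both the composition and the delicate step can be avoided.

**Main results.** For $A=A^{(1)}+\dots+A^{(\tau)}$, a Lipschitz constant $L>0$, and an error $\epsilon>0$, put

$$\Phi:=\tau\sum_{t=1}^{\tau}\|A^{(t)}\|_F^2,\qquad \kappa:=\max\{1,\;L^2\Phi/\epsilon^2\}.$$

**Main theorem** (informal; see Theorems 3.1 and 3.2). *Suppose we are given $\Phi$, unit-cost sample and query access to the matrices $A^{(t)}$ and their adjoints, and an $L$-Lipschitz $f$ with $f(0)=0$. In time $\mathcal O(\kappa^6)$ we can obtain sample and query access to a matrix that, with probability $9/10$, is within spectral distance $\epsilon$ of the singular value transform $f^{(\mathrm{SV})}(A)$.*

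Remark 3.3 checks that the formal statements imply Theorems 3.1 and 3.3 of [CGL+19].

**Techniques.** Let $A$ be Hermitian. We discard the entries that are large relative to their row and column, and draw $s$ indices by length-square sampling. Let $C$ be the rescaled sampled columns and $W$ the rescaled principal submatrix. The proof turns on three relations:

$$CC^\dagger\approx A^2,\qquad CW\approx AC,\qquad W^2\approx C^\dagger C. \tag{1}$$

Up to the discarded entries, all three errors are values of the same Monte Carlo error function, so one computation bounds them.

Next we use $C$ to lift the eigenvectors of $W$ whose eigenvalues $\Lambda$ have large modulus, which gives a matrix $U$. By the third relation, $U$ is nearly an isometry. By the first and third, $A(I-UU^\dagger)$ is small. By the second, $AU\approx U\Lambda$ *in Frobenius norm*. Now write

$$f(A)-Uf(\Lambda)U^\dagger=f(A)(I-UU^\dagger)+\big(f(A)U-Uf(\Lambda)\big)U^\dagger. \tag{2}$$

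The first term is small because $|f(x)|\le L|x|$. The second is small by the scalar Lipschitz inequality, applied entry by entry. We never have to compare the values of $f$ at two matrices that are close only in spectral norm.

**Prior work.** The original proof [CGL+19] adapts the algorithm of Frieze, Kannan, and Vempala [FKV04] and runs it on both sides of $A$. It converts the guarantee using a theorem of [Tan19], estimates the compression $U^\dagger AV$ by further sampling, and finishes with an operator modulus of continuity [FN09].

The simplest earlier treatment of comparable generality that we know is the revised version [CGL+22]. It gives a short argument for the *even* transformation $f(A^\dagger A)$, with two rounds of sampling and a Lipschitz hypothesis on $(f(x)-f(0))/x$. General singular value and eigenvalue transformations are further theorems built on that one. The eigenvalue transformation adds a smoothed projector, more sketching, and an approximate diagonalization, and the development imports a spectral-norm perturbation theorem [AP11]. Our proof has none of these stages and proves every lemma it uses. The running times in [CGL+22] depend on finer parameters than $\kappa$, and we do not claim to subsume them.

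Jethwani, Le Gall, and Singh [JLS20] treat differentiable functions, with a dependence on the condition number. Bakshi and Tang [BT24] give a faster algorithm for applying a bounded polynomial of $A$ to one vector. Neither result gives the decomposition considered here.

**Related recent work.** Our contribution is the analysis through (1) and (2). The sketch itself is essentially known.

- Lifting eigenvectors of a principal submatrix is the Nyström extension [WS01]. Viewing that submatrix as an empirical kernel matrix follows [KG00].
- Discarding large entries before length-square sampling is due to Bhattacharjee et al. [BDD+24]; see also [SW25]. The dimension-free bound (7) below, with essentially the same proof, appears in Menand, Waingarten, and Woodruff [MWW26, Lemma 4.2].
- The closest algorithm is that of Bhattacharjee, Musco, and Rutkowski [BMR26], who combine these steps to get sample and query access to individual approximate eigenvectors. They also report a concurrent algorithm of Menand and Waingarten for bounded entries, which normalizes the lifted vector as we do. The analysis in [BMR26] uses single-vector analogues of the last two relations in (1). It derives them from subspace embeddings and norm bounds for random submatrices, with a polylogarithmic dependence on the dimension.

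The second-moment bound for $CC^\dagger$ alone is classical [FKV04, DKM06]. Lemma 3.4 is due to Kittaneh [Kit85], and our use of rejection sampling follows [Tan19, CGL+22].

**Open questions.** For constant isometry error we sample $\mathcal O(\kappa^2)$ indices. For estimating eigenvalues alone, nearly linear dependence on $\kappa$ is possible [MWW26]. Does a principal submatrix of that size suffice for every Lipschitz function?

**Organization.** Section 2 fixes the model. Section 3 states the theorems and proves two standard tools. Section 4 contains the core of the argument, and Section 5 deduces the theorems. Appendix A handles sums with more than $\kappa$ terms.

## 2 Preliminaries

We use the cost model of [CGL+19]. Arithmetic operations and evaluations of $f$ have unit cost, and diagonalizing an $s\times s$ Hermitian matrix costs $\mathcal O(s^3)$.

### 2.1 Linear algebra

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $A(i,\cdot)$ for row $i$ of $A$. The number of singular values of $A$ that are at least $\sigma$ is denoted $\ell_A(\sigma)$, so $\ell_A(\sigma)\le\|A\|_F^2/\sigma^2$.

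A matrix $U$ is an *$\alpha$-approximate isometry* if $\|U^\dagger U-I\|\le\alpha$. Equivalently, $(1-\alpha)\|w\|^2\le\|Uw\|^2\le(1+\alpha)\|w\|^2$ for all $w$.

For Hermitian $A$, the matrix $f(A)$ is obtained by applying $f$ to the eigenvalues. For a general $A$ with singular value decomposition $\sum_k\sigma_ku_kv_k^\dagger$, and $f(0)=0$, we put $f^{(\mathrm{SV})}(A):=\sum_kf(\sigma_k)u_kv_k^\dagger$.

### 2.2 Sample and query access

**Definition 2.1.** Access $\mathrm{SQ}^\nu_\nu(A)$ consists of the following operations:

1. read an entry $A(i,j)$;
2. draw a row index $i$ with probability $\|A(i,\cdot)\|^2/\|A\|_F^2$;
3. given $i$, draw $j$ with probability $|A(i,j)|^2/\|A(i,\cdot)\|^2$;
4. estimate a row norm, or $\|A\|_F$, to relative error $\nu$ with probability at least $9/10$.

We write $\mathrm{SQ}(A)$ when the norms are exact. Costs may be expected costs, and no sample is required from a zero vector. We let $\mathbf{sq}\ge1$ bound the cost of one operation on any input matrix.

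## 3 Main results and technical tools

### 3.1 Main results

Fix an isometry error $\alpha\in(0,1/4]$, and put

$$T:=(\kappa/\alpha)^6+\tau(\kappa/\alpha)^4\,\mathbf{sq},\qquad N:=\kappa^4\alpha^{-2}(\tau+\kappa)\,\mathbf{sq}.$$

**Theorem 3.1** (Singular value transformation). *Let $A=A^{(1)}+\dots+A^{(\tau)}\in\mathbb C^{m\times n}$, with $\mathrm{SQ}(A^{(t)})$ and $\mathrm{SQ}(A^{(t)\dagger})$ given for all $t$. Let $f\colon[0,\infty)\to\mathbb C$ be $L$-Lipschitz with $f(0)=0$. In time $\mathcal O(T)$ one can compute a real diagonal matrix $D$ and succinct descriptions of $U\in\mathbb C^{m\times r}$ and $V\in\mathbb C^{n\times r}$ such that, with probability at least $0.95$, the following hold for $B:=UDV^\dagger$.*

*(a) $U$ and $V$ are $\alpha$-approximate isometries, and $r\le\ell_A(\epsilon/(4L))\le16L^2\|A\|_F^2/\epsilon^2$.*

*(b) $\|B-f^{(\mathrm{SV})}(A)\|\le\epsilon$.*

*(c) We have $\mathrm{SQ}^\alpha_\alpha$ access to $U,V,U^\dagger,V^\dagger$ at cost $\mathcal O(N)$. For every $\nu\in(0,1]$ we have $\mathrm{SQ}^\nu_\nu(B)$, at cost $\mathcal O(N)$ for entries and samples and $\mathcal O(N/\nu^2)$ for norms.*

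**Theorem 3.2** (Matrix function). *Let $A=A^{(1)}+\dots+A^{(\tau)}$, where each $A^{(t)}\in\mathbb C^{n\times n}$ is Hermitian and $\mathrm{SQ}(A^{(t)})$ is given. Let $\gamma\in\mathbb R$, and let $f\colon\mathbb R\to\mathbb C$ be $L$-Lipschitz. The conclusions of Theorem 3.1 hold with $V=U$, with a diagonal $D$ that is real whenever $f$ is real, and with (b) replaced by*

$$\|f(\gamma)I+B-f(\gamma I+A)\|\le\epsilon .$$

Both theorems are proved in Section 5.

**Remark 3.3** (Recovering the original statements). Take $\alpha=1/(4\kappa)$, and note that $\|A\|_F^2\le\Phi$ by Cauchy–Schwarz. For $\tau\le\kappa$ the bounds compare as follows.

| Quantity | [CGL+19, Theorems 3.1 and 3.3] | Here |
|---|---|---|
| Running time | $\widetilde{\mathcal O}(\kappa^{18}\mathbf{sq})$ | $\mathcal O(\kappa^{12}\mathbf{sq})$ |
| Isometry error | $\widetilde{\mathcal O}(\epsilon^2/(L^2\Vert A\Vert_F^2))$ | at most $\epsilon^2/(4L^2\Vert A\Vert_F^2)$ |
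| Bound on $r$ | $\ell_A(\widetilde\Theta(\epsilon/L))$ | $\ell_A(\epsilon/(4L))$ |
| Access to $U,V$ | $N_0=\widetilde{\mathcal O}(\kappa^{13}\mathbf{sq})$ | $\mathcal O(N)=\mathcal O(\kappa^7\mathbf{sq})$ |
| Entry, sample, norm of $B$ | $\mathcal O(rN_0),\ \mathcal O(r^2N_0),\ \mathcal O(r^2N_0/\nu^2)$ | $\mathcal O(N),\ \mathcal O(N),\ \mathcal O(N/\nu^2)$ |

Appendix A extends this to $\tau>\kappa$, with different constants and success probability $9/10$. Taking $\alpha=1/4$ instead gives the informal theorem.

Two points in [CGL+19, Theorem 3.3] have to be read as in its proof. First, $\|A\|_F$ and $\ell_A$ refer to the sum without the shift $\gamma I$. Second, $D$ cannot always be real when $f$ is complex: for $f(x)=ix$ and a rank-one projector $A$, every Hermitian $B$ has $\|B-f(A)\|\ge1$.

### 3.2 Technical tools

**Lemma 3.4** ([Kit85]). *Let $H,H'$ be Hermitian, possibly of different sizes, and let $f\colon\mathbb R\to\mathbb C$ be $L$-Lipschitz. For every $X$ of matching shape,*

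$$\|f(H)X-Xf(H')\|_F\le L\|HX-XH'\|_F.$$

*Proof.* In orthonormal eigenbases of $H$ and $H'$, the two matrices have entries $(f(\lambda_i)-f(\lambda'_j))X(i,j)$ and $(\lambda_i-\lambda_j')X(i,j)$. ∎

**Proposition 3.5** (Rejection sampling). *Let $U,V\in\mathbb C^{n\times r}$ be $\alpha$-approximate isometries with $\alpha\le1/4$, let $D$ be a given diagonal matrix, and put $B=UDV^\dagger$. Suppose a distribution $q$ on $[n]$ and a known $\mu\ge1$ satisfy*

$$\|U(i,\cdot)\|^2\le\mu q_i\quad\text{and}\quad\|V(i,\cdot)\|^2\le\mu q_i\qquad\text{for all }i.$$

*Suppose also that time $R\ge r$ suffices to sample from $q$, to evaluate any $q_i$, or to compute any row of $U$ or $V$. Then conclusion (c) of Theorem 3.1 holds with $\mu^2R$ in place of $N$.*

*Proof.* We may assume $r\ge1$. Every entry of $U$, $V$, or $B$ costs $\mathcal O(R)$.

Suppose a vector $x\neq0$ satisfies $|x_i|^2\le M\pi_i$ for a distribution $\pi$. Draw $i\sim\pi$ and accept it with probability $|x_i|^2/(M\pi_i)$. The trial succeeds with probability $\|x\|^2/M$, and an accepted index has distribution $|x_i|^2/\|x\|^2$. If $M/\|x\|^2\le h$, a sample therefore takes at most $h$ trials in expectation. By Chebyshev's inequality, the success frequency in $\mathcal O(h/\nu^2)$ trials gives $\|x\|$ to relative error $\nu$ with probability $9/10$. We apply this three times, always with $h=\mathcal O(\mu^2)$ and cost $\mathcal O(R)$ per trial.

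- For $x=Uw$ or $x=Vw$, take $\pi=q$ and $M=\mu\|w\|^2$; here $\|x\|^2\ge\frac34\|w\|^2$. This covers the columns of $U$ and $V$. It also covers the rows of $B$, since $B(i,\cdot)^\dagger=Vw$ for $w=D^\dagger U(i,\cdot)^\dagger$.
- For the vector $x$ of all entries of $B$, take $\pi=q\times q$ and $M=\mu^2\|D\|^2$; here $\|x\|\ge\frac34\|D\|$. This gives $\|B\|_F$. Keeping the first index of a sampled entry gives a row sample.
- For the vector $x$ of row norms of $U$ or $V$, take $\pi=q$ and $M=\mu$; here $\|x\|^2\ge\frac34$. This gives a row sample. Rows are explicit, so we can compute their norms and sample within them. Sampling within a sampled row gives a column sample.

The zero cases are $w=0$ and $D=0$, which we can detect. Finally, up to relative error $\alpha$, the column norms of $U$ and $V$ are $1$ and their Frobenius norms are $\sqrt r$. ∎

## 4 Approximating the spectral decomposition

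### 4.1 Sampling a principal submatrix

Let $A\in\mathbb C^{n\times n}$ be Hermitian, let $s\ge1$ be an integer, and let $p$ be a probability distribution with

$$\|A(i,\cdot)\|^2\le p_i\qquad\text{for all }i. \tag{3}$$

If $p_i=0$, then row and column $i$ of $A$ vanish. We set the corresponding entries below to zero and omit such indices from sums.

Obtain $\hat A$ from $A$ by zeroing every entry with $|A(i,j)|^2>sp_ip_j$. Put $K(i,j):=\hat A(i,j)/\sqrt{p_ip_j}$. Then $K$ is Hermitian, and

$$|K(i,j)|^2\le s,\qquad\sum_kp_k|K(i,k)|^2\le1\qquad\text{for all }i,j. \tag{4}$$

Draw $z_1,\dots,z_s$ independently from $p$. Define $C\in\mathbb C^{n\times s}$ and the Hermitian matrix $W\in\mathbb C^{s\times s}$ by

$$C(i,a):=\sqrt{p_i/s}\;K(i,z_a),\qquad W(a,b):=K(z_a,z_b)/s. \tag{5}$$

**Lemma 4.1.** *With probability at least $0.95$, the following hold for $\delta=35/\sqrt s$:*

$$\|CC^\dagger-A^2\|\le\delta,\qquad\|CW-AC\|_F\le\delta,\qquad\|W^2-C^\dagger C\|\le\delta. \tag{6}$$

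*Proof.* A zeroed entry satisfies $|A(i,j)|\le|A(i,j)|^2/\sqrt{sp_ip_j}$. Hence, by the AM–GM inequality and (3), every vector $v$ satisfies

$$|v^\dagger(A-\hat A)v|\le\frac1{2\sqrt s}\sum_{i,j}|A(i,j)|^2\Big(\frac{|v_i|^2}{p_i}+\frac{|v_j|^2}{p_j}\Big)\le\frac{\|v\|^2}{\sqrt s}. \tag{7}$$

So $\|A-\hat A\|\le1/\sqrt s$. The matrices $A,\hat A,C$ have Frobenius norm at most $1$, so $\|A^2-\hat A^2\|\le2/\sqrt s$ and $\|(A-\hat A)C\|_F\le1/\sqrt s$. It remains to prove (6) with $\hat A$ in place of $A$ and $33$ in place of $35$.

Put $G(i,j):=\sum_kp_kK(i,k)K(k,j)$. By (4) and Cauchy–Schwarz, $|G(i,j)|\le1$. Consider the Monte Carlo error

$$e(i,j):=\frac1s\sum_{c=1}^sK(i,z_c)K(z_c,j)-G(i,j).$$

Multiplying out (5) gives

$$\begin{aligned}(CC^\dagger-\hat A^2)(i,j)&=\sqrt{p_ip_j}\;e(i,j),\\ (CW-\hat AC)(i,b)&=\sqrt{p_i/s}\;e(i,z_b),\\ (W^2-C^\dagger C)(a,b)&=e(z_a,z_b)/s.\end{aligned}$$

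Introduce two further independent samples $z_{s+1},z_{s+2}\sim p$, used only in the analysis. The expected squared Frobenius norms of these three matrices are then

$$\mathbb E|e(z_{s+1},z_{s+2})|^2,\qquad\mathbb E|e(z_{s+1},z_1)|^2,\qquad\frac1{s^2}\sum_{a,b\le s}\mathbb E|e(z_a,z_b)|^2. \tag{8}$$

Fix $a,b\in[s+2]$ and write

$$s\,e(z_a,z_b)=\sum_{c=1}^s\xi_c,\qquad \xi_c:=K(z_a,z_c)K(z_c,z_b)-G(z_a,z_b).$$

Call $c$ *ordinary* if $c\notin\{a,b\}$. For ordinary $c$, the term $\xi_c$ has mean zero given all the other samples, and no other term depends on $z_c$. It is therefore orthogonal in $L^2$ to every other term, and $\mathbb E|\xi_c|^2\le\mathbb E|K(z_a,z_c)K(z_c,z_b)|^2$. We now apply (4).

- Suppose $a\ne b$. An ordinary term has second moment at most $1$, by averaging first over $z_a$ and $z_b$. There are at most two other terms. Each has modulus at most $\sqrt s\,|K(z_a,z_b)|+1$, hence $L^2$ norm at most $2\sqrt s$. So $\mathbb E|e(z_a,z_b)|^2\le(s+16s)/s^2=17/s$.
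- Suppose $a=b$. An ordinary term has second moment at most $\mathbb E|K(z_a,z_c)|^4\le s$. There is at most one other term, and it is a difference of two numbers in $[0,s]$. So $\mathbb E|e(z_a,z_a)|^2\le(s^2+s^2)/s^2=2$.

The quantities in (8) thus sum to at most $(17+17+19)/s=53/s$. By Markov's inequality, all three Frobenius norms are at most $33/\sqrt s$, except with probability at most $53/33^2<0.05$. ∎

### 4.2 Lifting the eigenvectors

The next lemma is deterministic and needs no spectral gap.

**Lemma 4.2.** *Let $\sigma>0$ and $0<\alpha\le1/4$. Suppose Hermitian matrices $A,W$ and a matrix $C$ satisfy (6) with $\delta\le\alpha\sigma^2$. Let $\Lambda\in\mathbb R^{r\times r}$ be the diagonal matrix of all eigenvalues of $W$ of modulus at least $\sigma$. Let the columns of $Y$ be corresponding orthonormal eigenvectors, and put*

$$U:=CY\Lambda^{-1}.$$

*Then $U$ is an $\alpha$-approximate isometry and $r\le\ell_A(\sigma/2)$. Moreover, every $L$-Lipschitz $f\colon\mathbb R\to\mathbb C$ with $f(0)=0$ satisfies*

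$$\|f(A)-Uf(\Lambda)U^\dagger\|\le2L\sigma.$$

*Proof.* We use $WY=Y\Lambda$ and $\|\Lambda^{-1}\|\le1/\sigma$ throughout.

*Isometry.* With $F:=C^\dagger C-W^2$ we have

$$U^\dagger C=\Lambda Y^\dagger+\Lambda^{-1}Y^\dagger F. \tag{9}$$

Multiplying on the right by $Y\Lambda^{-1}$ gives $U^\dagger U-I=\Lambda^{-1}Y^\dagger FY\Lambda^{-1}$, which has norm at most $\alpha$.

*Residual and rank.* Since $AU-U\Lambda=(AC-CW)Y\Lambda^{-1}$,

$$\|AU-U\Lambda\|_F\le\alpha\sigma. \tag{10}$$

Hence every $w\in\mathbb C^r$ satisfies

$$\|AUw\|\ge(\sqrt{1-\alpha}-\alpha)\,\sigma\|w\|\ge\frac{\sqrt{1-\alpha}-\alpha}{\sqrt{1+\alpha}}\,\sigma\|Uw\|\ge\frac\sigma2\|Uw\|.$$

The range of $U$ has dimension $r$, so the min-max principle gives $r\le\ell_A(\sigma/2)$.

*The complement.* Let $Q:=I-UU^\dagger$. The spectrum of $UU^\dagger$ lies in $[0,5/4]$, so $\|Q\|\le1$. By (9),

$$QC=C(I-YY^\dagger)-U\Lambda^{-1}Y^\dagger F.$$

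The first term has squared norm at most $\|W(I-YY^\dagger)\|^2+\|F\|\le(1+\alpha)\sigma^2$. The second has norm at most $\sqrt{1+\alpha}\,\alpha\sigma$. Thus $\|QC\|\le(1+\alpha)^{3/2}\sigma$, and

$$\|AQ\|^2=\|QA^2Q\|\le\|QC\|^2+\|A^2-CC^\dagger\|\le\big((1+\alpha)^3+\alpha\big)\sigma^2\le\tfrac94\sigma^2. \tag{11}$$

*Applying $f$.* Since $|f(x)|\le L|x|$, we have $\|f(A)v\|\le L\|Av\|$ for all $v$. So (11) gives $\|f(A)Q\|\le\frac32L\sigma$. Lemma 3.4 and (10) give $\|f(A)U-Uf(\Lambda)\|_F\le\alpha L\sigma$. By (2),

$$\|f(A)-Uf(\Lambda)U^\dagger\|\le\big(\tfrac32+\alpha\sqrt{1+\alpha}\big)L\sigma\le2L\sigma.\qquad∎$$

## 5 Matrix functions and singular value transformation

### 5.1 Functions of Hermitian matrices

*Proof of Theorem 3.2.* Replacing $f$ by $x\mapsto f(\gamma+x)-f(\gamma)$, we may assume $\gamma=0$ and $f(0)=0$. If $\Phi=0$, take $r=0$. Otherwise divide each $A^{(t)}$ by $\sqrt\Phi$, replace $f(x)$ by $f(\sqrt\Phi\,x)$, and replace $L$ by $L\sqrt\Phi$. This preserves $f(A)$, $\kappa$, and the claimed rank bound, so we may assume $\Phi=1$.

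Define

$$P(i,j):=\tau\sum_t|A^{(t)}(i,j)|^2,\qquad p_i:=\sum_jP(i,j)=\tau\sum_t\|A^{(t)}(i,\cdot)\|^2.$$

Then $P$ is a symmetric probability distribution on $[n]^2$. Cauchy–Schwarz gives $|A(i,j)|^2\le P(i,j)$, so (3) holds.

Each of $A(i,j)$, $P(i,j)$, $p_i$, and $K(i,j)$ can be evaluated in time $\mathcal O(\tau\,\mathbf{sq})$. The same time suffices to sample from $p$: choose $t$ with weight $\|A^{(t)}\|_F^2$, then draw a row of $A^{(t)}$. It also suffices to sample from $P(i,\cdot)/p_i$: choose $t$ with weight $\|A^{(t)}(i,\cdot)\|^2$, then sample within that row.

> **Algorithm 1: Applying $f$ to a Hermitian matrix.**
>
> 1. Set $\sigma=\epsilon/(2L)$ and $s=\lceil(140\kappa/\alpha)^2\rceil$.
> 2. Draw $z_1,\dots,z_s$ independently from $p$, and form $W$ as in (5).
> 3. Diagonalize $W$. Keep the eigenvalues $\Lambda$ of modulus at least $\sigma$ and their orthonormal eigenvectors $Y$.
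> 4. Output $D=f(\Lambda)$, together with $(z_1,\dots,z_s,Y,\Lambda)$ as the succinct description of $U=CY\Lambda^{-1}$.

The running time is $\mathcal O(s^3+s^2\tau\,\mathbf{sq})=\mathcal O(T)$. Since $\sigma^{-2}\le4\kappa$, we have $35/\sqrt s\le\alpha\sigma^2$. Lemmas 4.1 and 4.2 therefore give (a) and (b) with probability at least $0.95$.

For (c), consider the mixture $q_i:=\frac1s\sum_{a=1}^sP(z_a,i)/p_{z_a}$. It is a probability distribution, and

$$\|U(i,\cdot)\|^2\le\sigma^{-2}\|C(i,\cdot)\|^2=\sigma^{-2}\sum_{a=1}^s\frac{|\hat A(i,z_a)|^2}{sp_{z_a}}\le4\kappa\,q_i. \tag{12}$$

Sampling from $q$, evaluating $q_i$, and computing the row $C(i,\cdot)Y\Lambda^{-1}$ each take time $R=\mathcal O(s\tau\,\mathbf{sq}+sr)$, where $r\le16\kappa$ by (a). Proposition 3.5 applies with $\mu=4\kappa$, and $\mu^2R=\mathcal O(N)$. ∎

### 5.2 Functions of singular values

*Proof of Theorem 3.1.* Extend $f$ to an odd function on $\mathbb R$. It remains $L$-Lipschitz because $f(0)=0$. Consider the standard dilation

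$$H:=\begin{pmatrix}0&A\\A^\dagger&0\end{pmatrix}.$$

Each singular triple $(\sigma_k,u_k,v_k)$ of $A$ gives eigenvectors $(u_k,\pm v_k)/\sqrt2$ of $H$ with eigenvalues $\pm\sigma_k$, and all other eigenvalues vanish. So $\ell_H=2\ell_A$ at positive arguments, and the upper right block of $f(H)$ is $f^{(\mathrm{SV})}(A)$.

The matrix $H$ is the sum of the dilations of the $A^{(t)}$. We have $\mathrm{SQ}$ access to these: their rows are padded rows of $A^{(t)}$ or $A^{(t)\dagger}$, and a fair coin chooses between the two when sampling a row. Run the construction of Section 5.1 on $H$. This at most doubles $\kappa$.

Put $J:=\operatorname{diag}(I_m,-I_n)$, and let $J'$ be the $s\times s$ diagonal matrix with $J'(a,a)=J(z_a,z_a)$. The diagonal blocks of $K$ vanish, so

$$CJ'=-JC,\qquad WJ'=-J'W.$$

Let $\Sigma$ hold the $r$ eigenvalues of $W$ that are at least $\sigma$, with orthonormal eigenvectors $Y_+$. By the second identity, Step 3 may use $Y=(Y_+\;\;J'Y_+)$ and $\Lambda=\operatorname{diag}(\Sigma,-\Sigma)$. Define $U$ and $V$ as the first $m$ and last $n$ rows of $\sqrt2\,CY_+\Sigma^{-1}$. By the first identity, the approximate isometry returned by the algorithm is

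$$Z:=CY\Lambda^{-1}=\begin{pmatrix}U&0\\0&V\end{pmatrix}\cdot\frac1{\sqrt2}\begin{pmatrix}I&I\\I&-I\end{pmatrix}.$$

The last factor is unitary, so $U$ and $V$ are $\alpha$-approximate isometries whenever $Z$ is. The rank bound for $H$ reads $2r\le2\ell_A(\epsilon/(4L))$. This proves (a).

As $f$ is odd, the upper right block of $Zf(\Lambda)Z^\dagger$ is $Uf(\Sigma)V^\dagger$. Passing to a block does not increase the norm, so (b) holds with $D=f(\Sigma)$.

The rows of $U$ and $V$ have the same norms as the corresponding rows of $Z$, and cost no more to compute. Pad $U$ and $V$ with zero rows, so that both are indexed by $[m+n]$. Then (12) for $Z$ and Proposition 3.5 give (c).

Finally, absorb the phases of $f(\Sigma)$ into the columns of $U$. This makes $D=|f(\Sigma)|$ real and changes none of the bounds. ∎

## A Sums with many terms

The norm error in [CGL+19] is $\nu=\widetilde{\mathcal O}(\tau/\kappa)$, so $\tau\le\kappa$ is the natural range of its theorems. For completeness we remove the dependence on $\tau$ when $\tau>\kappa$. Here we assume that $\Phi>0$ is known. Some such promise is needed by any algorithm that skips summands, since an unread one could be arbitrarily large.

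Draw $t_1,\dots,t_k$ independently and uniformly from $[\tau]$, where $k=\lceil12800\kappa\rceil$. Put

$$\tilde A:=\sum_{j=1}^k\frac\tau kA^{(t_j)},\qquad\tilde\Phi:=k\sum_{j=1}^k\Big\|\frac\tau kA^{(t_j)}\Big\|_F^2.$$

Then $\mathbb E\tilde A=A$, $\;\mathbb E\|\tilde A-A\|_F^2\le\Phi/k$, and $\mathbb E\tilde\Phi=\Phi$. By Markov's inequality, with probability at least $0.96$,

$$\|\tilde A-A\|_F\le\sqrt{50\Phi/k}\le\frac{\epsilon}{16L}\qquad\text{and}\qquad\tilde\Phi\le50\Phi.$$

Abort if the second inequality fails. Otherwise apply Theorem 3.1 or 3.2 to $\tilde A$ with error $\epsilon/2$. The new instance has $\mathcal O(\kappa)$ summands and parameter at most $200\kappa$, so the costs in Remark 3.3 apply.

By Lemma 3.4 with $X=I$, applied to the dilations in the rectangular case, replacing $A$ by $\tilde A$ changes the target matrix by at most $\sqrt2\,\epsilon/16$. The total error is therefore below $\epsilon$. Singular values move by at most $\|\tilde A-A\|$, so

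$$r\le\ell_{\tilde A}\big(\epsilon/(8L)\big)\le\ell_A\big(\epsilon/(16L)\big).$$

The overall success probability is at least $1-0.04-0.05>9/10$. ∎
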